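# A Short Proof of Major's Tail Estimate for Multiple Stochastic Integrals

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ be a Borel function on $[0,1]^s$ with $|f|\le 1$. Let $I(t)$ be its integral over $[0,t]\times[0,1]^{s-1}$ with respect to the $s$-fold product of the standardized empirical measure of $n$ independent uniform random variables. We prove that $P(\sup_t|I(t)|>x)\le\exp(2s-x^{2/s}/400)$ for all $x>0$. The same bound holds for a standardized Poisson process with parameter $n$ if $x\le(400n)^{s/2}$. These are the two theorems of Major (1988), with explicit constants. Both come from one moment computation, which combines a pathwise inequality for the running maximum with the addition of a single point to the sample. It needs no chaining, symmetrization, decoupling or Poisson approximation.

## Introduction

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[0,1]$. Write $\lambda$ for Lebesgue measure and $\delta_u$ for the unit mass at $u$, and put
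$$\bar\mu_n=\sum_{i=1}^n(\delta_{\xi_i}-\lambda),\qquad \bar\mu_n^*=n^{-1/2}\bar\mu_n .$$
The purpose of this note is to give a simple proof of the following two results of Major [7].

**Theorem 1.** *Let $f$ be a Borel function on $[0,1]^s$ with $|f|\le K$, where $K>0$. Then for all $n\ge1$ and $x>0$*
$$P\left(\sup_{0\le t\le1}\left|\int_0^t\!\int_0^1\!\cdots\!\int_0^1 f(u_1,\dots,u_s)\,\bar\mu_n^*(du_1)\dots\bar\mu_n^*(du_s)\right|>x\right)\le C_s\exp\left(-\alpha\frac{x^{2/s}}{K^{2/s}}\right),\tag{1.1}$$
*with $C_s=e^{2s}$ and $\alpha=1/400$.*

Let $P_n$ be the counting measure of a Poisson process on $[0,1]$ with parameter $n$, and put $\mu_n=P_n-n\lambda$ and $\mu_n^*=n^{-1/2}\mu_n$.

**Theorem 2.** *For the same functions $f$ and the same constants, (1.1) holds with $\mu_n^*$ in place of $\bar\mu_n^*$, provided that $0\le x\le K(400n)^{s/2}$.*

In [7] the constants are unspecified functions of $s$, and Theorem 2 is stated for $x<Kn^{s/2}$. An example given there shows that some restriction of this kind is necessary. The estimates were needed for the study of censored data in [10].

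Most of the work in [7] is caused by the supremum. The Poisson case is treated first, by a comparison of moments, two dyadic chaining arguments, and conditioning on the points in short intervals. Theorem 1 is then reached by a coupling, an induction on $s$ and further chaining.

Later approaches go through general classes of kernels. Major [9, Corollary 2] bounds the supremum over an $L_2$-dense class, with the diagonals omitted, using chaining, symmetrization and the diagram formula of [8]. The theory of degenerate $U$-processes of Arcones and Giné [3] uses decoupling, randomization and the integrability of chaos variables. Adamczak's inequalities for Banach space valued $U$-statistics [2] rest on Talagrand's inequality. Minsker and Yao [12] track the dependence on the order by means of generic chaining and a Bonami type inequality. These works cover situations that ours does not, but they need considerably more machinery.

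Our proof uses the order structure of $[0,1]$ directly. A deterministic inequality (Lemma 1) bounds the $p$-th power of the maximum by a single integral $\int\Phi(\mu,u)\,\mu(du)$ with respect to the random measure $\mu$ itself. This integral would have mean zero if the integrand did not depend on $\mu$. So it is enough to know how much the integrand changes when one point is added, and the binomial theorem answers this (Lemma 2).

The ingredients have known sources. Lemma 1 is a form of the pathwise Doob inequality of Acciaio, Beiglböck, Penkner, Schachermayer and Temme [1, Lemma 2.2 and Proposition 3.4]. Its derivation by integration over levels is in the spirit of Gushchin [6]. Bounding moments by changing one sample point is a device of Stein's method, see Chatterjee [4, Theorem 1.5(iii)], and its Poisson counterpart is Mecke's formula [11]. The contribution here is their combination, which controls the maximum of a process that need not be a martingale. We have not found this argument in the literature. Everything needed is proved below from Fubini's theorem and the inequalities of Hölder, Minkowski and Markov.

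Two examples show that the constants in Theorem 1 have the right order in $s$. Suppose that (1.1) holds for a given $s$ with some constants $C_s$ and $\alpha>0$. Let $r=1$ on $[0,\frac12)$ and $r=-1$ on $[\frac12,1]$, and take $f=\prod_j r(u_j)$. At $t=1$ the integral is $(n^{-1/2}\sum_i r(\xi_i))^s$, so the central limit theorem forces $\alpha\le\frac12$. Now redefine $f$ to be zero whenever two of its arguments coincide, and take $n=s$. The integral of $f$ with respect to $\lambda$ in any one variable vanishes. Hence at $t=1$ the integral in (1.1) almost surely has absolute value $s!\,s^{-s/2}>(\sqrt s/e)^s$. This forces $C_s\ge\exp(\alpha s/e^2)$.

We shall work with moments and with the unnormalized measures. A *kernel of order $k$* is a Borel function $f:[0,1]^k\to[-1,1]$. For a finite signed measure $\mu$ on $[0,1]$ define
$$I_f(\mu,t)=\int_{[0,t]\times[0,1]^{k-1}}f\,d\mu^{\otimes k},\qquad Z_f(\mu)=\sup_{0\le t\le1}|I_f(\mu,t)| .$$
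A kernel of order $0$ is a number $f\in[-1,1]$, and then $I_f\equiv f$. Writing $\|\mu\|$ for the total variation of $\mu$, we always have $Z_f(\mu)\le\|\mu\|^k$.

**Theorem 1′.** *If $f$ is a kernel of order $s\ge 1$ and $p\ge2$ is an integer with $sp\le n$, then*
$$EZ_f(\bar\mu_n)^p\le(49\,nsp)^{sp/2}.\tag{1.2}$$

**Theorem 2′.** *Under the same conditions, (1.2) holds with $\mu_n$ in place of $\bar\mu_n$.*

To deduce Theorems 1 and 2, assume that $K=1$ and put $y=x^{2/s}/400$. We must bound the probability by $e^{2s-y}$, which is trivial if $y<2s$. If $2s\le y\le n$, take $p=\lfloor y/s\rfloor$. Then $p\ge2$ and $sp\le y\le n$. For $\mu=\bar\mu_n$ or $\mu=\mu_n$, Markov's inequality gives
$$P\big(Z_f(\mu)>n^{s/2}x\big)\le\left(\frac{49\,sp}{400\,y}\right)^{sp/2}\le\left(\frac7{20}\right)^{sp}\le e^{-sp}\le e^{s-y}.$$
This proves Theorem 2, and Theorem 1 for $y\le n$. If $y>n$, the probability in (1.1) is zero, because $Z_f(\bar\mu_n)\le(2n)^s<n^{s/2}x$.

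Section 2 contains the two lemmas, and Sect. 3 proves Theorems 1′ and 2′ together.

*Remark 1.* As in [7], all integrals are pathwise Lebesgue integrals, with the diagonals included. Integrating over $[0,t)$ instead of $[0,t]$ replaces $I_f$ by its left limits and does not increase the supremum. Since $I_f$ is right continuous in $t$, the suprema below may be restricted to rational $t$, which settles their measurability. In the Poisson case $n$ need not be an integer.

## 2. Two Estimates

Fix integers $s\ge1$ and $p\ge2$, and write $\|X\|_p=(E|X|^p)^{1/p}$. For a kernel $f$ of order $k\ge1$ and $u\in[0,1]$ put
$$g_f(\mu,u)=\int_{[0,1]^{k-1}}f(u,\cdot)\,d\mu^{\otimes(k-1)},\qquad\text{so that}\qquad I_f(\mu,t)=\int_{[0,t]}g_f(\mu,u)\,\mu(du).$$
For $k=1$ this means $g_f(\mu,u)=f(u)$. Introduce the one-sided maxima
$$M_f(\mu)=\sup_{0\le t\le1}I_f(\mu,t)^+,\qquad m_f(\mu,u)=\sup_{0\le t<u}I_f(\mu,t)^+,$$
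with $m_f(\mu,0)=0$, and the function
$$\Phi_f(\mu,u)=\big[M_f(\mu)^{p-1}-m_f(\mu,u)^{p-1}\big]\,g_f(\mu,u).\tag{2.1}$$
Note that $|\Phi_f(\mu,u)|\le\|\mu\|^{kp-1}$.

Call a random finite signed measure $\mu$ *$L$-bounded* if $\|Z_f(\mu)\|_p\le L^k$ for every $1\le k\le s$ and every kernel $f$ of order $k$. For $k=0$ this inequality is automatic.

**Lemma 1.** *For every finite signed measure $\mu$ and every kernel $f$ of order $k\ge1$,*
$$M_f(\mu)^p\le2\int\Phi_f(\mu,u)\,\mu(du).$$

**Lemma 2.** *Let $\mu$ be $L$-bounded, and let $\rho$ be a non-random signed measure with $\|\rho\|\le2$. Let $f$ be a kernel of order $k$, $1\le k\le s$, and put $q=kp$. Then for every $u\in[0,1]$*
$$E\,|\Phi_f(\mu+\rho,u)-\Phi_f(\mu,u)|\le4q(L+2)^{q-2}.$$

*Remark 2.* The point of (2.1) is that $M_f$ and $m_f$ are $1$-Lipschitz functions of the path $I_f$ in the supremum norm. The location of the maximum has no such stability. When Lemma 1 is used to prove Doob's inequality [5], the term containing $m_f$ is a martingale integral and has mean zero. Here Lemma 2 takes over the role of the martingale property.

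*Proof of Lemma 1.* We omit $f$ and $\mu$ from the notation. For $0\le a<M$ let $\tau=\inf\{t:I(t)>a\}$. Then $I(\tau)\ge a$ by right continuity, and $m(u)\le a$ holds exactly when $u\le\tau$. Therefore
$$a\le I(\tau)=\int\mathbf 1\{m(u)\le a\}\,g(u)\,\mu(du).$$
Multiply by $(p-1)a^{p-2}$ and integrate over $0\le a<M$. Since $0\le m(u)\le M$, Fubini's theorem gives
$$\frac{p-1}{p}M^p\le\int\big[M^{p-1}-m(u)^{p-1}\big]\,g(u)\,\mu(du),$$
and $(p-1)/p\ge\frac12$. ∎

*Proof of Lemma 2.* We first show that every kernel $h$ of order $l$, $0\le l\le s$, satisfies
$$\Big\|\sup_t|I_h(\mu+\rho,t)-I_h(\mu,t)|\Big\|_p\le(L+2)^l-L^l.\tag{2.2}$$
Expand $(\mu+\rho)^{\otimes l}-\mu^{\otimes l}$. There is one term for each non-empty set $J\subset\{1,\dots,l\}$ of coordinates in which $\rho$ stands. Fixing these coordinates $v=(u_i)_{i\in J}$ turns $h$ into a kernel $h_v$ of order $l-|J|$. The integral over the other coordinates equals $I_{h_v}(\mu,t)$ if $1\notin J$, and $\mathbf 1\{u_1\le t\}\,I_{h_v}(\mu,1)$ if $1\in J$. In either case the term is bounded in absolute value, for all $t$, by
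$$\int Z_{h_v}(\mu)\,|\rho|^{\otimes|J|}(dv).$$
By Minkowski's integral inequality this has $L_p$ norm at most $2^{|J|}L^{l-|J|}$. Summing over $J$ gives (2.2).

By (2.1), $\Phi_f$ is a difference of two products, each having $p$ factors. We bound these factors and their changes when $\mu$ is replaced by $\mu+\rho$.

- The factors $M_f(\mu)$ and $m_f(\mu,u)$ have $L_p$ norm at most $L^k$. By (2.2) with $h=f$, their changes have norm at most $(L+2)^k-L^k$.
- The factor $g_f(\mu,u)=I_{f(u,\cdot)}(\mu,1)$ has norm at most $L^{k-1}$. By (2.2) with $h=f(u,\cdot)$, its change has norm at most $(L+2)^{k-1}-L^{k-1}$.

In general, if $\|X_i\|_p\le a_i$ and $\|Y_i-X_i\|_p\le b_i-a_i$ for $i=1,\dots,p$, then
$$E\Big|\prod_{i=1}^pY_i-\prod_{i=1}^pX_i\Big|\le\prod_{i=1}^pb_i-\prod_{i=1}^pa_i .$$
To see this, multiply out $\prod_i(X_i+(Y_i-X_i))$ and apply Hölder's inequality to each term. As $k(p-1)+(k-1)=q-1$, each of our two products changes in $L_1$ norm by at most
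$$(L+2)^{q-1}-L^{q-1}\le2q(L+2)^{q-2}.$$
Adding the two bounds proves the lemma. ∎

## 3. The Proof of Theorems 1′ and 2′

It remains to estimate the mean of the integral in Lemma 1. We put $\bar\mu_0=0$. The total variations $\|\bar\mu_j\|\le2j$ and $\|\mu_n\|\le P_n([0,1])+n$ have moments of all orders, so all expectations below are finite and Fubini's theorem applies.

**Proposition 3.** *Let $f$ be a kernel of order $k$, $1\le k\le s$, and put $q=kp$.*

*a) If $j\ge1$ and $\bar\mu_{j-1}$ is $L$-bounded, then*
$$E\int\Phi_f(\bar\mu_j,u)\,\bar\mu_j(du)\le8jq(L+2)^{q-2}.$$

*b) If $\mu_n$ is $L$-bounded, then*
$$E\int\Phi_f(\mu_n,u)\,\mu_n(du)\le4nq(L+2)^{q-2}.$$

We first derive Theorems 1′ and 2′ from this. Assume that $sp\le n$, and define
$$L=\sup\|Z_f(\mu)\|_p^{1/k}.$$
The supremum is over all $1\le k\le s$, all kernels $f$ of order $k$, and all $\mu$ among $\mu_n$ and $\bar\mu_j$, $0\le j\le n$. It is finite because $Z_f(\mu)\le\|\mu\|^k$, and all these measures are $L$-bounded. Both theorems follow if we show that $L\le7\sqrt{nsp}$.

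We have $Z_f^p\le M_f^p+M_{-f}^p$. Hence Lemma 1 and Proposition 3 give, for all these $f$ and $\mu$ and with $q=kp$,
$$EZ_f(\mu)^p\le32\,nq\,(L+2)^{q-2}.\tag{3.1}$$
Suppose that $L>7\sqrt{nsp}$. Since $q\le sp\le n$, we then have $nq<L^2/49$ and $L>7q$. The latter gives $(1+2/L)^{q-2}\le e^{2/7}$. So (3.1) yields
$$EZ_f(\mu)^p\le\tfrac{32}{49}\,e^{2/7}L^q\le0.9\,L^q .$$
Taking $q$-th roots and then the supremum, we get $L\le0.9^{1/(sp)}L$, a contradiction.

*Proof of Proposition 3.* Write $\Phi=\Phi_f$.

*Part a).* Let $\rho=\delta_{\xi_j}-\lambda$, so that $\bar\mu_j=\bar\mu_{j-1}+\rho$ and $\|\rho\|=2$. Since $\xi_j$ is uniform and independent of $\bar\mu_{j-1}$, we have $E\int\Phi(\bar\mu_{j-1},u)\,\rho(du)=0$. By the symmetry of $\xi_1,\dots,\xi_j$ it follows that
$$E\int\Phi(\bar\mu_j,u)\,\bar\mu_j(du)=j\,E\int\Phi(\bar\mu_j,u)\,\rho(du)=j\,E\int\big[\Phi(\bar\mu_{j-1}+\rho,u)-\Phi(\bar\mu_{j-1},u)\big]\,\rho(du).$$
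Condition on $\xi_j$. This makes $\rho$ non-random and leaves the distribution of $\bar\mu_{j-1}$ unchanged. Applying Lemma 2 for each $u$ and integrating with respect to $|\rho|$ bounds the right-hand side by $j\cdot2\cdot4q(L+2)^{q-2}$.

*Part b).* Represent $P_n$ as $\sum_{i=1}^N\delta_{\xi_i}$, where $N$ is Poisson distributed with mean $n$ and independent of the $\xi_i$. Symmetry and the relation $jP(N=j)=nP(N=j-1)$ give Mecke's formula:
$$E\int\Phi(\mu_n,u)\,P_n(du)=\sum_{j\ge1}jP(N=j)\,E\,\Phi\Big(\sum_{i=1}^j\delta_{\xi_i}-n\lambda,\ \xi_j\Big)=n\int_0^1E\,\Phi(\mu_n+\delta_u,u)\,du .$$
Consequently
$$E\int\Phi(\mu_n,u)\,\mu_n(du)=n\int_0^1E\big[\Phi(\mu_n+\delta_u,u)-\Phi(\mu_n,u)\big]\,du ,$$
and Lemma 2 with $\rho=\delta_u$ completes the proof. ∎
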